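# Off-the-Grid Low Rank Matrix Recovery Below the Interpolation Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a Lipschitz function is measured on a perturbed grid, its samples on the regular grid can be estimated by nuclear norm minimization. The guarantee of López, Kumar, Yılmaz and Herrmann for this problem contains the full error of interpolating between the two grids. We show that for random deviations most of this error can be avoided. For an $n\times m$ matrix of approximate rank $r$ and $N$ subgaussian measurements, a semidefinite program multiplies the error caused by the grid by $(r(n+m)\log(nm)/N)^{1/4}$. For square grids with uniform deviations we determine the minimax error up to constants, including its dependence on the noise level, and find that the exponent $1/4$ is optimal. We also obtain a guarantee for off-the-grid matrix completion that needs no incoherence assumption and whose noiseless rate is optimal up to one logarithm.

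**Index Terms**

Matrix sensing, matrix completion, nuclear norm relaxation, jittered sampling, data regularization, minimax error.

## I. Introduction

Low rank matrix recovery seeks a matrix $D\in\mathbb R^{n\times m}$ from $N\le nm$ linear measurements $b=\mathcal A(D)+d$ with $\|d\|_2\le\eta$. The standard estimate $D^\sharp$ solves [4]

$$\min_X\|X\|_*\quad\text{subject to}\quad\|\mathcal A(X)-b\|_2\le\eta. \tag{1}$$

Let $\delta_{2r}(\mathcal A)$ be the least $\delta$ such that $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}X\le2r$. If $\delta_{2r}(\mathcal A)<4/\sqrt{41}$, then $\|D-D^\sharp\|_F$ is at most a constant times $r^{-1/2}\sum_{\ell>r}\sigma_\ell(D)+\eta$ [14]. In seismic acquisition, however, the sensors miss their intended positions, so the measured matrix differs from the low rank matrix of interest. This paper determines what that discrepancy costs when the actual positions are known.

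### A. Irregular Data

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the nuclear, Frobenius and operator norms, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The map $\mathcal P_\Theta$ sets the entries outside an index set $\Theta$ to zero.

Let $n,m\ge2$, and let $\mathbf D:\mathbb R^2\to\mathbb R$ be $L$-Lipschitz with $L>0$. (A Lipschitz function on a square extends to the plane with the same constant.) The regular grid $G_0$ has nodes $z^{k,\ell}=(\frac{k-1}n-\frac12,\frac{\ell-1}m-\frac12)$, for $k\in[n]$ and $\ell\in[m]$. The irregular grid $G_\rho$ has points $z^{k,\ell}+(\Delta(k,\ell),\Gamma(k,\ell))$, where $\|\Delta\|_\infty\le\rho/n$, $\|\Gamma\|_\infty\le\rho/m$ and $0<\rho\le1$. The samples of $\mathbf D$ on these grids form matrices $D_0$ and $D_\rho$. We observe $G_\rho$ and

$$b=\mathcal A(D_\rho)+d,\qquad\|d\|_2\le\eta .$$

Let $\Lambda(k,\ell)$ be the Euclidean length of the $(k,\ell)$ deviation, and set

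$$h=\rho\sqrt{n^{-2}+m^{-2}},\quad \epsilon_0=Lh\sqrt{nm},\quad \vartheta=\frac{r(n+m)}N,\quad E_r=\frac1{\sqrt r}\sum_{\ell>r}\sigma_\ell(D_0).$$

The matrix $P=D_\rho-D_0$ satisfies $|P|\le L\Lambda\le Lh$ entrywise, so $\|P\|_F\le\epsilon_0$.

We call $\mathcal A$ *subgaussian* if $\mathcal A(X)_i=N^{-1/2}\langle A_i,X\rangle$, where all entries of the $A_i$ are real, independent, centered, of unit variance and of subgaussian norm at most $K$. It is always independent of the grid. Positive constants $c,C$ depend only on $K$.

López, Kumar, Yılmaz and Herrmann [11] insert a trigonometric interpolation operator $\mathcal S$ into (1). Their main result, [11, Theorem I.1], states that if $\delta_{2r}(\mathcal{AS})<4/\sqrt{41}$, then

$$\|D_0-D^\sharp\|_F\le c_1E_r+c_2\eta+c_3\epsilon. \tag{2}$$

Here $\epsilon$ is the interpolation error bound of [11, Lemma II.2], which is at least $c\epsilon_0$, and their proof gives $c_3=c_2\|\mathcal A\|_{F,2}$. The intended application is to subgaussian $\mathcal A$ and i.i.d. deviations. For $n=m$, fixed $\rho$ and uniform deviations, the last term of (2) then has order $LnN^{-1/2}\log^2n$.

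Later work of López [9] and of López and Yılmaz [10] treats randomly deviated point samples. In [9], $O(nr\operatorname{polylog}n)$ such samples are shown to recover a bandlimited approximation of an approximately rank $r$ signal. In these works the part of the signal outside the band remains as an error term.

For one fixed $\mathbf D$ there is also an elementary improvement of (2). With high probability $\|\mathcal A(P)\|_2\le2\epsilon_0$, so (1) with tolerance $\eta+2\epsilon_0$ has error at most $C(E_r+\eta+\epsilon_0)$. This is the argument behind instance optimality in probability [2], and we take it as the benchmark to beat. Its last term does not decrease with $N$.

### B. Contributions

We say that the deviations have *order* $\alpha\in(0,2]$ if the pairs $(\Delta(k,\ell),\Gamma(k,\ell))$ are i.i.d. and

$$\mathbb P\big(\Lambda(k,\ell)\le th\big)\ge t^\alpha\qquad(0\le t\le1).$$

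Independent uniform deviations in both coordinates have order $2$. Uniform deviations in one coordinate, with none in the other, have order $1$. These are the two models in the experiments of [11]. Define

$$\tau=\min\Big\{1,\ \Big(\frac\eta{\epsilon_0}+\sqrt{\vartheta\log(nm)}\Big)^{2/(2+\alpha)}\Big\}, \tag{3}$$

and let $\Theta=\{(k,\ell):\Lambda(k,\ell)\le\tau h\}$ index the sensors that landed close to their nodes. Put

$$q=\mathbb P\big(\Lambda(1,1)\le\tau h\big),\qquad \lambda_1=C_0\epsilon_0\sqrt{\frac{\log(nm)}N},\qquad\lambda_2=C_0\epsilon_0\sqrt{\frac{q(n+m)}N}.$$

Our estimate $D^\sharp$ is the $X$ component of any solution of the semidefinite program

$$\begin{aligned}\min_{X,Z,R,e}\|X\|_*\quad\text{subject to}\quad&R=\mathcal A^*\big(b-e-\mathcal A(X)\big),\quad\|e\|_2\le\eta,\quad|Z|\le L\Lambda,\\&\|R\|_\infty\le\lambda_1,\quad\|\mathcal P_\Theta(R-Z)\|_{op}\le\lambda_2 .\end{aligned}\tag{4}$$

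**Theorem I.1.** *There are constants $C_0,C_1$, depending only on $K$, with the following property. Let $\mathcal A$ be subgaussian with $C_1r(n+m)\le N\le nm$, and let the deviations have order $\alpha$. Fix an $L$-Lipschitz function $\mathbf D$ and $\eta\ge0$. With probability at least $1-(nm)^{-2}$, for every $d$ with $\|d\|_2\le\eta$, program (4) is feasible and*

$$\|D_0-D^\sharp\|_F\le C_1\big(E_r+\eta+\tau\epsilon_0\big). \tag{5}$$

*In particular, for $\alpha=2$,*

$$\|D_0-D^\sharp\|_F\le C_1\left(\frac1{\sqrt r}\sum_{\ell>r}\sigma_\ell(D_0)+\eta+\sqrt{\eta\epsilon_0}+\epsilon_0\Big(\frac{r(n+m)\log(nm)}N\Big)^{1/4}\right).$$

Since $\tau\le1$, the bound (5) is never worse, up to constants, than (2) or the benchmark. It can be polynomially better than both. For example, take $n=m$, $N=n^2/2$, $\eta=0$ and $D_0$ of fixed rank. Then (2) has order $L\log^2n$, the benchmark has order $L\rho$, and (5) has order $L\rho(\log n/n)^{1/4}$. For $\alpha=1$ the exponent improves to $1/3$.

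Unlike (2), the theorem concerns each fixed $\mathbf D$, and it uses the randomness of both $\mathcal A$ and the grid. Theorem II.2 shows that the gain is impossible for arbitrary grids, or for all $\mathbf D$ simultaneously.

Complex data are covered by treating real and imaginary parts separately, with $2r$ in place of $r$. Indeed, taking either part at most doubles the rank and does not increase the nuclear norm.

## II. Off-the-Grid Matrix Recovery

The following informal calculation motivates (4). Without noise, the backprojected residual at $X=D_0$ is $P$ plus fluctuations of size $\epsilon_0/\sqrt N$ per entry. The low rank model averages out the fluctuations, but it cannot average out $P$. Restricting to $\Theta$ reduces the effect of $P$ to $\tau\epsilon_0$ and raises that of the fluctuations to $\epsilon_0\sqrt{\vartheta/q}$. The choice (3) balances the two. The entrywise constraint excludes errors concentrated on a few entries, which $\Theta$ could miss.

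This balance is the usual bandwidth choice of nonparametric regression [3]. An operator norm constraint on the backprojected residual is the matrix Dantzig selector of Candès and Plan [7]. The passage from a random set of entries to a whole matrix with bounded entries follows Negahban and Wainwright [13]. The new step is to restrict the backprojection to well placed sensors, although no individual sensor value is observed.

### A. Optimality

A *decoder* is any measurable function of $b$, $\mathcal A$ and $G_\rho$. It may also use $L$, $r$ and $\eta$. Let $\mathcal L_r$ be the class of $L$-Lipschitz functions with $\operatorname{rank}D_0\le r$.

**Theorem II.1.** *Let $n=m$, let all entries of $\Delta$ and $\Gamma$ be independent and uniform on $[-\rho/n,\rho/n]$, and let $\mathcal A$ be subgaussian with $Crn\le N\le cn^2$. Put*

$$\mathcal E=\eta+\sqrt{\eta\epsilon_0}+\epsilon_0\vartheta^{1/4}.$$

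*(a) There is a decoder which, for each $\mathbf D\in\mathcal L_r$, with probability at least $1-n^{-4}$ has error at most $C\mathcal E$ for all $\|d\|_2\le\eta$.*

*(b) For every decoder there are a deterministic $\mathbf D\in\mathcal L_r$ and a noise vector $d=d(\mathcal A,G_\rho)$ with $\|d\|_2\le\eta$ for which the error is at least $c\mathcal E$ with probability at least $1/3$.*

Thus (4) is minimax optimal up to $(\log n)^{1/4}$ in one term. The decoder in (a) is also a convex program, but it has infinitely many constraints and we do not claim that it is efficient.

**Theorem II.2.** *Let $n=m$.*

*(a) If every entry of $\Delta$ and $\Gamma$ equals $\rho/(2n)$, then some $\mathbf D\in\mathcal L_1$ has $D_\rho=0$ and $\|D_0\|_F\ge c\epsilon_0$.*

*(b) In the setting of Theorem II.1, with probability at least $0.97$ some $\mathbf D\in\mathcal L_1$, depending on $\mathcal A$ and $G_\rho$, has $\mathcal A(D_\rho)=0$ and $\|D_0\|_F\ge c\epsilon_0n/\sqrt N$.*

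No decoder can distinguish these functions from zero.

## III. Matrix Completion

Entry sampling does not satisfy the hypothesis of (2), and [11] leaves guarantees for it as future work. Optimal results for exact completion on the grid, such as [6], depend on incoherence. Here the Lipschitz condition takes its place. Smoothness and low rank were combined earlier, for stochastic noise, by Koltchinskii and Rangel [15].

Let $n=m$. Let $\Omega$ contain each index with probability $p$, independently of the other indices and of the grid. Put $N=pn^2$ and $\mathcal A(Y)=p^{-1/2}(Y(k,\ell))_{(k,\ell)\in\Omega}$. Let $D^\sharp$ be the $X$ component of a solution of

$$\begin{aligned}\min_{X,Y}\|X\|_*\quad\text{subject to}\quad&\|\mathcal A(Y)-b\|_2\le\eta,\qquad|X-Y|\le L\Lambda,\\&|X(k,\ell)-X(k',\ell')|\le L/n\ \text{ if }|k-k'|+|\ell-\ell'|=1.\end{aligned}\tag{6}$$

**Theorem III.1.** *Let the deviations have order $2$, let $N\ge C\log^2n$, and put $\epsilon_1=LnN^{-3/4}$.*

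*(a) Fix $r$, $\eta$ and an $L$-Lipschitz $\mathbf D$. With probability at least $1-n^{-2}$, for all $\|d\|_2\le\eta$,*

$$\|D_0-D^\sharp\|_F\le C\big(E_r+\eta+\sqrt{\eta L}+\sqrt r\,\epsilon_1\log n\big).$$

*(b) If $p\le1/256$ and $r\le\sqrt N$, then for every decoder some $\mathbf D\in\mathcal L_r$ gives error at least $c\sqrt r\,\epsilon_1$ with probability at least $1/3$, even when $d=0$.*

For noiseless data in $\mathcal L_r$, the optimal root mean square error per entry is therefore $L\sqrt rN^{-3/4}$, up to a logarithm. Smoothness alone gives $LN^{-1/2}$.

## IV. Conclusions

With random and known sensor deviations, low rank structure permits recovery well below the interpolation error. For subgaussian sensing on a square grid with uniform deviations, the optimal noiseless reduction factor has order $(rn/N)^{1/4}$. It remains open whether an efficient program can avoid the logarithm in (3), and whether the logarithm in Theorem III.1 is needed.

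## V. Proofs

Let $G$ denote a standard Gaussian matrix. For a bounded set $T$ of matrices, put $w(T)=\mathbb E\sup_{X\in T}|\langle G,X\rangle|$ and $\operatorname{rad}(T)=\sup_{X\in T}\|X\|_F$. Scalar functions act on matrices entrywise. We use three published results.

**(F1)** [5] For subgaussian $\mathcal A$ and $v\ge0$, with probability at least $1-2e^{-v^2}$,
$$\sup_{X\in T}\big|\|\mathcal A(X)\|_2-\|X\|_F\big|\le CN^{-1/2}\big(w(T)+v\operatorname{rad}(T)\big).$$

**(F2)** [1, Theorem 3.1] If $\Theta\subset[n_1]\times[n_2]$ has at most $g$ elements in each row and column, then $\mathbb E\|\mathcal P_\Theta G\|_{op}\le C(\sqrt g+\sqrt{\log(n_1n_2)})$.

**(F3)** [8, Corollary 3.17 and Theorem 4.12] Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let $\Xi$ have i.i.d. standard Gaussian or Rademacher entries. For $j\ge1$, the $L^j$ norm of $\sup_T|\langle\Xi,\phi(X)\rangle|$ is at most four times that of $\sup_T|\langle\Xi,X\rangle|$.

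### A. Proof of Theorem I.1

We first state three lemmas of a standard kind. They are proved in Section V-B.

**Lemma V.1.** *Suppose $\|D^\sharp\|_*\le\|D_0\|_*$ and $\|D^\sharp-D_0\|_F>\kappa\ge E_r$, with $\kappa>0$. Choose $\theta\in(0,1)$ so that $H=\theta(D^\sharp-D_0)$ has $\|H\|_F=\kappa$. Then $\|H\|_*\le4\sqrt r\kappa$.*

**Lemma V.2.** *Let $\Theta$ contain each element of $[n_1]\times[n_2]$ independently with probability $q$. Let $u^2\ge\max\{1,\log(n_1n_2)\}$ and $M>0$, and let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Put $\beta=\sqrt{q(n_1+n_2)}+u$. With probability at least $1-2e^{-4u^2}$,*

$$\mathbb E_G\|\mathcal P_\Theta G\|_{op}\le C\beta,\qquad\sup_{\|X\|_*\le M}\Big|\sum_{\Theta}\phi(X(k,\ell))-q\sum_{k,\ell}\phi(X(k,\ell))\Big|\le CM\beta .$$

**Lemma V.3.** *Let $\mathcal A$ be subgaussian and $u\ge1$. Let $T_1,\dots,T_5$ be fixed sets, and let $\mu_i\ge w(T_i)+u\operatorname{rad}(T_i)$ be positive. With probability at least $1-2e^{-4u^2}$, for all $i,j$, all $X\in T_i$ and all $Y\in T_j$,*

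$$\|\mathcal A(Y)\|_2\le\|Y\|_F+\frac{C\mu_j}{\sqrt N},$$

$$|\langle\mathcal A(X),\mathcal A(Y)\rangle-\langle X,Y\rangle|\le C\Big(\frac{\mu_j\|X\|_F+\mu_i\|Y\|_F}{\sqrt N}+\frac{\mu_i\mu_j}N\Big).$$

*Proof of Theorem I.1.* Take $C_1\ge1$ and set

$$u=\sqrt{\log(nm)},\quad\kappa=C_1(E_r+\eta+\tau\epsilon_0),\quad M=4\sqrt r\kappa,\quad\gamma=\vartheta^{1/4}+C_1^{-1}.$$

The constants $C$ below do not depend on $C_1$. Since $\vartheta\le1/C_1$, we can make $\gamma$ as small as we wish.

*Step 1: the parameters.* If $\tau=1$, then $q=1$. If $\tau<1$, then $q\ge\tau^\alpha\ge\tau^{1+\alpha/2}\ge\sqrt\vartheta$, and (3) gives

$$\frac{\eta+\epsilon_0u\sqrt\vartheta}{\sqrt q}\le\tau\epsilon_0. \tag{7}$$

In both cases, therefore,

$$q\ge\sqrt\vartheta,\qquad\sqrt{\vartheta/q}\le\gamma,\qquad\tau\epsilon_0+\frac{\eta+\epsilon_0\sqrt\vartheta}{\sqrt q}\le2\gamma\kappa. \tag{8}$$

As $N\le nm$, we have $\vartheta\ge4/(n+m)$. Hence $u^2\le2\sqrt{n+m}\le q(n+m)\le N$.

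*Step 2: the good event.* Put $s=2\lambda_1$ and define

$$\psi(x)=\operatorname{sgn}(x)(|x|-s)_+,\qquad\varphi(x)=\min\{x^2,s^2\}.$$

Apply Lemma V.2 to $\Theta$ with $\phi=\varphi/(2s)$, noting that $\beta\le2\sqrt{q(n+m)}$. Since $qnm\ge u^2$, Chernoff's inequality also gives $|\Theta|\le8qnm$ except with probability $e^{-8u^2}$.

Condition on a grid with these properties. This fixes $P$ and $\Theta$. Apply Lemma V.3 with the following choices.

| $i$ | $T_i$ | $\mu_i$ |
|---|---|---|
| 1 | the nuclear norm ball of radius $M$ | $CM\sqrt{n+m}$ |
| 2 | $\psi(T_1)$ | $CM\sqrt{n+m}$ |
| 3 | $\mathcal P_\Theta T_1$ | $CM\sqrt{q(n+m)}$ |
| 4 | $\{P\}$ | $2u\epsilon_0$ |
| 5 | the $nm$ standard basis matrices | $Cu$ |

The value $\mu_1$ is admissible because $\mathbb E\|G\|_{op}\le\sqrt n+\sqrt m$. For $\mu_2$ we use (F3), and for $\mu_3$ we use Lemma V.2. None of these constants depends on $s$. We have

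$$\mu_1/\sqrt N,\ \mu_2/\sqrt N\le C\sqrt\vartheta\,\kappa,\qquad\mu_3/\sqrt N\le C\sqrt{q\vartheta}\,\kappa. \tag{9}$$

The total failure probability is at most $5(nm)^{-4}\le(nm)^{-2}$. The rest of the proof is deterministic and holds for every admissible $d$.

*Step 3: feasibility.* Take $X=D_0$, $Z=P$ and $e=d$. The residual is $R_0=\mathcal A^*\mathcal A(P)$. Lemma V.3 for the pairs $(T_4,T_5)$ and $(T_4,T_3)$, with duality of the nuclear and operator norms, gives

$$\|R_0-P\|_\infty\le\frac{C\epsilon_0u}{\sqrt N},\qquad\|\mathcal P_\Theta(R_0-P)\|_{op}\le C\epsilon_0\sqrt{\frac{q(n+m)}N}.$$

Also $\|P\|_\infty\le Lh\le\epsilon_0/\sqrt N$. So this point is feasible when $C_0$ is large enough, and we now fix $C_0$. Every solution $(D^\sharp,Z^\sharp,R^\sharp,e^\sharp)$ then satisfies $\|D^\sharp\|_*\le\|D_0\|_*$.

Suppose that (5) fails, and take $H\in T_1$ and $\theta$ from Lemma V.1. Put $e'=\theta(e^\sharp-d)$, $Z'=\theta(P-Z^\sharp)$ and $R'=\theta(R_0-R^\sharp)$. Then $R'=\mathcal A^*(\mathcal A(H)+e')$, and

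$$\|e'\|_2\le2\eta,\quad|Z'|\le2L\Lambda,\quad\|R'\|_\infty\le s,\quad\|\mathcal P_\Theta(R'-Z')\|_{op}\le2\lambda_2 .$$

Consequently every matrix $W$ satisfies

$$|\langle H-R',W\rangle|\le|\langle\mathcal A(H),\mathcal A(W)\rangle-\langle H,W\rangle|+2\eta\|\mathcal A(W)\|_2. \tag{10}$$

*Step 4: the large entries of $H$.* Take $W=\psi(H)\in T_2$, so that $\|W\|_F\le\kappa$. Since $\|R'\|_\infty\le s$, we have $(H-R')W\ge(|H|-s)|W|=W^2$ in every entry. By (9), (10) and Lemma V.3,

$$\|\psi(H)\|_F^2\le C\sqrt\vartheta\,\kappa^2+C\eta\kappa\le C\gamma\kappa^2. \tag{11}$$

*Step 5: the entries in $\Theta$.* Take $W=\mathcal P_\Theta H\in T_3$ and put $y=\|W\|_F/\sqrt q$. Then

$$qy^2=\langle Z',W\rangle+\langle\mathcal P_\Theta(R'-Z'),H\rangle+\langle H-R',W\rangle .$$

The first term is at most $2L\tau h\sqrt{|\Theta|}\,\|W\|_F\le Cq\tau\epsilon_0y$. The second is at most $2\lambda_2M\le C\epsilon_0\sqrt{q\vartheta}\,\kappa$. By (9), (10) and Lemma V.3, the third is at most $C\sqrt q\,(\sqrt\vartheta\,\kappa+\eta)(y+\kappa)$.

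Dividing by $q$ and using (8), we obtain $y^2\le C\gamma\kappa(y+\kappa)$. Hence

$$y^2\le C\gamma\kappa^2. \tag{12}$$

*Step 6: conclusion.* If $\tau=1$, then $y=\kappa$, and (12) is impossible for small $\gamma$. If $\tau<1$, then Lemma V.2, (7) and (12) give

$$\sum_{k,\ell}\varphi(H(k,\ell))\le y^2+CsM\sqrt{\frac{n+m}q}\le y^2+C\epsilon_0u\sqrt{\vartheta/q}\;\kappa\le C\gamma\kappa^2. \tag{13}$$

Since $x^2\le2\varphi(x)+2\psi(x)^2$, inequalities (11) and (13) imply $\kappa^2\le C\gamma\kappa^2$. This is a contradiction when $C_1$ is large enough. □

### B. Proof of Lemmas V.1, V.2 and V.3

*Proof of Lemma V.1.* Let $V=D^\sharp-D_0$. Mirsky's inequality gives
$$\sum_j|\sigma_j(D_0)-\sigma_j(V)|\le\|D_0+V\|_*\le\|D_0\|_*.$$
Splitting the sum at $j=r$ yields $\sum_{j>r}\sigma_j(V)\le\sum_{j\le r}\sigma_j(V)+2\sqrt rE_r$. Thus $\|V\|_*\le2\sqrt r(\|V\|_F+E_r)$. Multiply by $\theta$. □

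*Proof of Lemma V.2.* Let $j=4u^2$, and let $g$ be the largest number of elements of $\Theta$ in a row or column. Chernoff's inequality and a union bound give $\|g\|_{L^j}\le C\beta^2$.

The map $G\mapsto\|\mathcal P_\Theta G\|_{op}$ is $1$-Lipschitz. By (F2) and Gaussian concentration, its $L^j$ norm given $\Theta$ is at most $C(\sqrt g+u)$. Its unconditional $L^j$ norm is therefore at most $C\beta$. By Jensen's inequality, so is that of $\mathbb E_G\|\mathcal P_\Theta G\|_{op}$.

Symmetrization and (F3) bound the $L^j$ norm of the supremum by $CM$ times that of $\|\mathcal P_\Theta\Xi\|_{op}$, with $\Xi$ Rademacher. Replacing $\Xi$ by $G$ costs at most a factor $\sqrt{\pi/2}$, again by Jensen's inequality. Markov's inequality now gives each claim with failure probability at most $e^{-j}$. □

*Proof of Lemma V.3.* Let $T$ be the union of $\{0\}$ and the sets $\pm T_i/\mu_i$. Then $w(T+T)\le10$ and $\operatorname{rad}(T+T)\le2/u$. By (F1) with $v=2u$,
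$$\big|\|\mathcal A(V)\|_2-\|V\|_F\big|\le C/\sqrt N\qquad(V\in T+T).$$
This gives the first claim. It also gives $\big|\|\mathcal A(V)\|_2^2-\|V\|_F^2\big|\le C(\|V\|_F/\sqrt N+1/N)$. Apply this to $V=X/\mu_i\pm Y/\mu_j$ and polarize to obtain the second claim. □

### C. Proof of Theorems II.1 and II.2

*Proof of Theorem II.1(a).* Define $\tau$ by (3) with $\alpha=2$ and without the factor $\log(nm)$. Since $E_r=0$, the decoder knows $\kappa$ and $M$. Use $s=2Lh$ in the definitions of $\psi$ and $\varphi$, and replace the constraint $\|R\|_\infty\le\lambda_1$ in (4) by

$$|\langle R-Z,\psi(V)\rangle|\le C_0\epsilon_0\sqrt\vartheta\,\kappa\qquad\text{for all }\|V\|_*\le M .$$

We follow the proof of Theorem I.1. Steps 1, 2 and 5 are unchanged, except that (7) loses its factor $u$. In Step 3, the new constraint holds by Lemma V.3 for the pair $(T_4,T_2)$.

In Step 4 we now use $\|Z'\|_\infty\le s$. With $W=\psi(H)$, this gives

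$$\|W\|_F^2\le\langle H-R',W\rangle+\langle R'-Z',W\rangle\le C\gamma\kappa^2+2C_0\epsilon_0\sqrt\vartheta\,\kappa\le C\gamma\kappa^2 .$$

In Step 6 we have $s\le2\epsilon_0/\sqrt N$, so (13) holds without $u$. The error is therefore at most $C_1(\eta+\tau\epsilon_0)\le C_1\mathcal E$. □

The lower bounds use a form of Assouad's lemma [3].

**Lemma V.4.** *For $\omega\in\{-1,1\}^J$, let $\mathbf D^\omega$ be a possibly random element of $\mathcal L_r$, independent of $(\mathcal A,G_\rho)$. Suppose $D_0^\omega=\sum_j\omega_jV_j$ for fixed matrices $V_j$ with disjoint supports and $\|V_j\|_F\ge v$. Let $d=0$. Suppose that whenever $\omega$ and $\omega'$ differ in one coordinate, the total variation distance between the two laws of $b$ given $(\mathcal A,G_\rho)$ has mean at most $1/10$. Then for every decoder some deterministic $\mathbf D\in\mathcal L_r$ gives error at least $v\sqrt{J/10}$ with probability at least $1/3$.*

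*Proof.* Draw $\omega$ uniformly, and estimate $\omega_j$ by the sign of $\langle D^\sharp,V_j\rangle$, breaking ties arbitrarily. Each estimate is wrong with probability at least $0.45$. So at least $J/10$ of them are wrong with probability at least $0.35/0.9>1/3$. Each wrong sign contributes at least $v^2$ to the squared error. Averaging gives the required realization of $\mathbf D$. □

For the rest of this subsection put $a=\rho/(2n)$, so that $Lna=\epsilon_0/\sqrt8$. For $t\in[0,1]$ define

$$\mathbf f_{k\ell}(z)=\tfrac L2\big(ta-\|z-z^{k,\ell}\|_\infty\big)_+,$$

$$\mathbf g_{k\ell}(z)=\tfrac L2\big(\min\{\|z-z^{k,\ell}\|_\infty,\ a-\|z-z^{k,\ell}\|_\infty\}\big)_+ .$$

Both vanish outside the open square of half-side $a$ about $z^{k,\ell}$, and these squares are disjoint. So if $\|X\|_\infty,\|\xi\|_\infty\le1$, the function

$$\mathbf D=\sum_{k,\ell}\big(X(k,\ell)\mathbf f_{k\ell}+\xi(k,\ell)\mathbf g_{k\ell}\big) \tag{14}$$

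is $L$-Lipschitz and has $D_0=\frac12Lta\,X$. Write its measurements as $\mathcal A(D_\rho)=\mathcal F(X)+\mathcal G(\xi)$, with $\mathcal F$ and $\mathcal G$ linear.

Under uniform deviations, at most nine sensors can reach the support of $\mathbf f_{k\ell}$, each with probability at most $t^2/4$. Since $\mathbb E\|\mathcal A(Y)\|_2^2=\|Y\|_F^2$, it follows that

$$\mathbb E\|\mathcal F(X)\|_2^2\le L^2a^2t^4\|X\|_F^2. \tag{15}$$

The next lemma is a quotient property of the kind used in [12].

**Lemma V.5.** *In the setting of Theorem II.1, with probability at least $0.98$, every $y\in\mathbb R^N$ equals $\mathcal G(\zeta)$ for some $\zeta$ with $\|\zeta\|_\infty\le C\sqrt N\|y\|_2/(n\epsilon_0)$.*

*Proof.* Call $(k,\ell)$ good if its deviation has maximum norm in $[a/4,3a/4]$. These events are independent and have probability $1/8$. The hypotheses force $n$ to be large, so with probability at least $0.99$ the number $n_1$ of good indices is at least $n^2/16$. Condition on such a grid.

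For each good index, the sample matrix of $\mathbf g_{k\ell}$ on $G_\rho$ has Frobenius norm at least $La/8$. These matrices have disjoint supports. Normalize them and apply $\sqrt N\mathcal A$. This yields independent isotropic vectors $x_1,\dots,x_{n_1}\in\mathbb R^N$ with subgaussian norm at most $C$.

For a unit vector $v$, comparison of the first, second and fourth moments gives $\mathbb E|\langle x_i,v\rangle|\ge c$. By symmetrization and (F3),

$$\mathbb E\sup_{\|v\|_2=1}\Big|\sum_i\big(|\langle x_i,v\rangle|-\mathbb E|\langle x_i,v\rangle|\big)\Big|\le C\sqrt{n_1N}.$$

If $N/n^2$ is small enough, Markov's inequality shows that, with probability at least $0.99$, $\sum_i|\langle x_i,v\rangle|\ge cn^2\|v\|_2$ for all $v$. Hence $\|\mathcal G^*v\|_1\ge c\epsilon_0nN^{-1/2}\|v\|_2$. The left side is the support function of $\mathcal G([-1,1]^{n\times n})$. This convex set therefore contains the Euclidean ball of radius $c\epsilon_0nN^{-1/2}$. □

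*Proof of Theorem II.1(b).* It suffices to treat the three terms of $\mathcal E$ separately.

We begin with $\epsilon_0\vartheta^{1/4}$. Choose $r$ disjoint groups of $\lfloor n/r\rfloor$ columns. In (14), let $X$ take a single sign $\omega_j$ on each intersection of a row with a group, and let it vanish elsewhere. Then $\operatorname{rank}X\le r$, and there are $J=rn$ signs.

Let the entries of $\xi$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$, and let $\Psi$ be the square root of their joint density. For any fixed $\zeta$,

$$d_{TV}(\xi+\zeta,\xi)\le\|\Psi(\cdot-\zeta)-\Psi\|_{L^2}\le\|\langle\zeta,\nabla\Psi\rangle\|_{L^2}=\tfrac\pi2\|\zeta\|_F\le\tfrac\pi2n\|\zeta\|_\infty .$$

Flipping one sign shifts $b$ by a vector $y$ that does not depend on $\xi$. By (15), $\mathbb E\|y\|_2\le2Lat^2\sqrt{n/r}$. On the event of Lemma V.5, the same shift results from replacing $\xi$ by $\xi+\zeta$, where $\mathcal G(\zeta)=y$. The mean total variation distance in Lemma V.4 is therefore at most

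$$0.02+\frac{C\sqrt N}{\epsilon_0}\mathbb E\|y\|_2\le0.02+Ct^2\sqrt{\frac N{rn}}.$$

This is at most $1/10$ for $t=c\vartheta^{1/4}$. Lemma V.4 with $v=\frac12Lta\sqrt{\lfloor n/r\rfloor}$ gives the lower bound $c\epsilon_0\vartheta^{1/4}$.

For the remaining terms, suppose $\mathbf D'\in\mathcal L_1$ satisfies $\mathbb E\|\mathcal A(D'_\rho)\|_2^2\le\eta^2/8$. With probability at least $7/8$, the vector $\mathcal A(D_\rho')$ is an admissible noise vector. On that event, $\mathbf D'$ without noise and the zero function with this noise produce the same data. For one of the two functions, the error is thus at least $\|D'_0\|_F/2$ with probability at least $7/16$.

The constant function $\mathbf D'=\eta/(3n)$ gives the lower bound $\eta/6$. This also covers $\sqrt{\eta\epsilon_0}$ when $\eta\ge\epsilon_0$. When $\eta<\epsilon_0$, use (14) with $X$ all ones, $\xi=0$ and $t=\sqrt{\eta/\epsilon_0}$. By (15) this function qualifies, and $\|D_0'\|_F\ge c\sqrt{\eta\epsilon_0}$. □

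*Proof of Theorem II.2.* For (a), use (14) with $X$ all ones, $\xi=0$ and $t=1$. No sensor lies in any of the open squares, so $D_\rho=0$, while $\|D_0\|_F=Lna/2$.

For (b), let $U$ be the all-ones matrix. With probability at least $0.97$, the conclusion of Lemma V.5 holds and $\|\mathcal A(U)\|_2\le10n$. For $v=c\epsilon_0/\sqrt N$ there is then $\xi$ with $\|\xi\|_\infty\le1$ and $\mathcal G(\xi)=-v\mathcal A(U)$. The function $v+\sum\xi(k,\ell)\mathbf g_{k\ell}$ has $\mathcal A(D_\rho)=0$ and $D_0=vU$. □

### D. Proof of Theorem III.1

*Proof of (a).* Put $\kappa=C_2(E_r+\eta+\sqrt{\eta L}+\sqrt r\epsilon_1\log n)$, $M=4\sqrt r\kappa$ and $u=\sqrt{2\log n}$. The constants $C$ below do not depend on $C_2\ge1$.

The pair $(D_0,D_\rho)$ is feasible for (6). Suppose a solution $(D^\sharp,Y^\sharp)$ has error greater than $\kappa$. Take $H$ and $\theta$ from Lemma V.1, and put $F=\theta(Y^\sharp-D_\rho)$. Then adjacent entries of $H$ differ by at most $2L/n$, and

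$$|H-F|\le2L\Lambda,\qquad\sum_\Omega F(k,\ell)^2\le4p\eta^2 .$$

We split the entries of $H$ by size. Write $a_B=11LB/n$ for $B>0$, and set

$$B_-=\sqrt{\eta/L}+nN^{-3/4},\qquad B_*=p^{-1/2},\qquad B_+=\big\lceil B_*\sqrt{40\log n}\,\big\rceil\le n .$$

For an integer $S\le n$, a *partition of side $S$* divides $[n]$ into $\lfloor n/S\rfloor$ intervals with lengths in $[S,2S)$. Its blocks are the products of two such intervals.

*Small entries.* Entries with $|H|\le4a_{B_-}$ contribute at most $CL^2B_-^2\le C(\eta L+\epsilon_1^2)$ to $\|H\|_F^2$.

*Large entries.* Use a partition of side $B_+$. By Chernoff's inequality, except with probability $n^{-3}$, at least a fraction $p/2$ of every block is observed. Within a block, any entry of $F$ is within $a_{B_+}$ of any entry of $H$. So if $|H(k,\ell)|>4a_{B_+}$, then $H(k,\ell)^2\le2F^2$ throughout its block. Such entries contribute at most $(4/p)\sum_\Omega F^2\le16\eta^2$.

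*Intermediate entries.* Consider the levels $B=2^jB_-<B_+$ with $j\ge0$. There are $O(\log n)$ of them. At level $B$, use a partition of side $S=\lceil\min\{B,B_*\}\rceil$.

Call $(k,\ell)\in\Omega$ a witness if $\Lambda(k,\ell)\le\min\{B,1\}h$. The blocks contain witnesses independently, each with probability at least

$$1-e^{-\min\{1,pB^2\}}\ge\tfrac12\min\{1,pB^2\}=:q_B.$$

Let $\bar H$ be the matrix of block means of $H$. Averaging over the intervals has operator norm at most $S^{-1/2}$, so $\|\bar H\|_*\le M/S$. Within a block $H$ varies by at most $8LB/n$, and at a witness $|F-H|\le3LB/n$. Thus the block mean is within $a_B$ of every entry of $H$ in the block, and within $a_B$ of the value of $F$ at any witness in it.

Let $\phi(x)=\min\{a_B,(|x|-2a_B)_+\}$. A block containing an entry with $|H|>4a_B$ has $\phi(\bar H)=a_B$. A witness in a block with $\phi(\bar H)>0$ has $|F|>a_B$. Let $m_B$ be the number of observed indices with $|F|>a_B$.

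Thin the set of blocks containing a witness so that each is retained with probability exactly $q_B$. Lemma V.2 then gives, except with probability $2n^{-8}$,

$$q_B\sum_{\text{blocks}}\phi(\bar H)\le a_Bm_B+\frac{CM}S\Big(\sqrt{q_Bn/S}+u\Big).$$

Each block has at most $4S^2$ entries, so

$$a_B^2\,\#\{|H|>4a_B\}\le\frac{4S^2}{q_B}a_B^2m_B+CM\Big(a_B\sqrt{\frac{nS}{q_B}}+\frac{a_BSu}{q_B}\Big). \tag{16}$$

Every intermediate entry has $4a_B<|H|\le8a_B$ for some level $B$. It therefore suffices to sum the three terms of (16) over the levels.

For the first term, $S^2/q_B\le8/(p\min\{1,B_-\}^2)$ and $\sum_Ba_B^2m_B\le\frac43\sum_\Omega F^2$. Its sum is at most $C(\eta^2+\eta L)$.

For the second term, $S\le2B_*$ and $B/\sqrt{q_B}=\sqrt2\max\{B,B_*\}$. Since $Ln^{-1/2}B_*^{3/2}=\epsilon_1$,

$$a_B\sqrt{nS/q_B}\le C\epsilon_1\max\{1,B/B_*\}.$$

These quantities sum to at most $C\epsilon_1\log n$.

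For the third term, a level $B>1$ has $a_BSu/q_B\le CuN^{-1/4}\epsilon_1\max\{1,B/B_*\}$, and $uN^{-1/4}\le C$ by hypothesis. A level $B\le1$ has $a_BSu/q_B=22Lun/(NB)$. The latter values form a geometric series with sum at most $CLuN^{-1/4}\le Cu\epsilon_1$.

Adding the three classes of entries, we find that with probability at least $1-n^{-2}$,

$$\kappa^2\le C\big(\eta^2+\eta L+\epsilon_1^2+\kappa\sqrt r\,\epsilon_1\log n\big).$$

This is a contradiction for large $C_2$. None of the events used depends on $d$. □

*Proof of (b).* Put $S=\lfloor1/(16\sqrt p)\rfloor\ge1$ and $J_0=\lfloor n/(2S)\rfloor\ge\sqrt N$. For $j\in[J_0]$, let $\mathbf t_j$ be the tent function of height one and half-width $S/n$, centered at the grid coordinate with index $(2j-1)S$. Define

$$\mathbf D^\omega(x,y)=\frac{LS}{2n}\sum_{i=1}^r\sum_{j=1}^{J_0}\omega_{ij}\mathbf t_i(x)\mathbf t_j(y),\qquad\omega_{ij}\in\{-1,1\}.$$

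This function belongs to $\mathcal L_r$. On $G_0$ its summands have disjoint supports, and each has Frobenius norm at least $LS^2/(3n)$.

Flipping one sign changes the data only if an observed sensor lies in the corresponding open square. At most $(2S+1)^2$ sensors can lie there, so this has probability at most $9pS^2<1/10$. Lemma V.4 gives error at least

$$\frac{LS^2}{3n}\sqrt{\frac{rJ_0}{10}}\ge c\sqrt r\,LnN^{-3/4}$$

with probability at least $1/3$. □
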